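\documentclass[a4paper,11pt]{article}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\game}{\mathcal{G}}
\newcommand{\guarded}{\mathcal{H}}
\newcommand{\players}{\mathcal{P}}
\newcommand{\pay}{\mathsf{pay}}
\newcommand{\own}{\mathsf{own}}
\newcommand{\Max}{\mathsf{Max}}
\newcommand{\Ran}{\mathsf{Ran}}
\newcommand{\Inf}{\mathsf{Inf}}
\newcommand{\Opt}{\mathsf{Opt}}
\newcommand{\Last}{\mathsf{Last}}
\newcommand{\pref}{\mathrel{\ltimes}}
\newcommand{\bsigma}{\bar{\sigma}}
\newcommand{\out}[2]{\langle #1\rangle_{#2}}
\newcommand{\np}{\textsf{NP}}
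\newcommand{\pspace}{\textsf{PSPACE}}
\newcommand{\exptime}{\textsf{EXPTIME}}
\newcommand{\nexptime}{\textsf{NEXPTIME}}
\newcommand{\expspace}{\textsf{EXPSPACE}}

\title{Subgame Perfection in Graph Games\\ with Pareto-Ordered $\omega$-Regular Objectives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study subgame perfect equilibria (SPEs) in turn-based graph games where every player has several $\omega$-regular objectives, and prefers one play to another when it satisfies a strict superset of them. We show that deciding whether a pure SPE exists, with or without constraints on its payoffs, is \exptime-complete for B\"uchi objectives, \nexptime-complete for co-B\"uchi and parity objectives, and \expspace-complete for objectives given by deterministic B\"uchi or parity automata. The three lower bounds hold for two players. The constrained problem lies in \exptime{} in all these cases if SPEs are replaced by Nash equilibria, or if inclusion is replaced by a total preorder given by a circuit.
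\end{abstract}

\section{Introduction}

In a \emph{non-zero-sum game on a graph}, the components of a reactive system are modeled as players with their own goals. The stable behaviors of such a system are described by \emph{Nash equilibria} (NEs) or, when threats have to be credible, by \emph{subgame perfect equilibria} (SPEs). A component usually has more than one requirement, and its designer may have no reason to rank them. The natural preference is then the \emph{Pareto order}: a deviation is profitable if it satisfies a new objective and gives up none.

Bruy\`ere, Grandmont, Meunier and Raskin~\cite{BGMR26} recently proved that the constrained SPE existence problem is \exptime-complete when each player has an arbitrary preference relation over an explicit list of $\omega$-regular payoffs. Their algorithm solves a game in which Prover announces payoffs and Challenger makes players deviate. Prover must carry a \emph{deviation history}, the set of payoffs announced since the current player began to deviate. For a total order, only the least element of this set matters. For a partial order, a whole antichain may matter. Their lower bounds do not exploit this, as they come from the product of the payoff automata.

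Tuples of objectives are among the motivating examples of~\cite{BGMR26}. However, $m$ objectives give $2^m$ payoffs, and under inclusion these form doubly exponentially many antichains. Measured against the list of objectives, the algorithm therefore takes doubly exponential time. This raises the following question. \emph{How much of the deviation history does an equilibrium really need, and what is the complexity of subgame perfection under the Pareto order?}

\subparagraph*{Contributions}
The answer depends on the type of the objectives. It is given by Theorem~\ref{thm:main} and shown in the last column of Table~\ref{tab:results}. The lower bounds hold for two players and without any constraint on the payoffs. The other two columns (Theorem~\ref{thm:contrast}) show that both subgame perfection and incomparable payoffs are needed to go beyond \exptime.

\begin{table}[h]
\centering
\begin{tabular}{llll}
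\toprule
Objectives & NE, inclusion & SPE, total preorder & SPE, inclusion\\
\midrule
B\"uchi & in \np & in \exptime & \exptime-complete\\
co-B\"uchi & in \np & in \exptime & \nexptime-complete\\
parity & in \pspace & in \exptime & \nexptime-complete\\
automata & in \exptime & in \exptime & \expspace-complete\\
\bottomrule
\end{tabular}
\caption{Constrained existence with several objectives per player. The automata are deterministic B\"uchi or parity automata, and total preorders are given by circuits.}
\label{tab:results}
\end{table}

The three upper bounds come from a single recursion, on the set of payoffs that a deviating player is still allowed to reach. A depth-first evaluation gives \expspace. For prefix-independent objectives, we show that this set needs to shrink at most once per vertex of the arena, which gives certificates of exponential size. For B\"uchi objectives, each shrinking step can moreover be described by one payoff per vertex, which gives \exptime.

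The lower bounds use three different mechanisms. With B\"uchi objectives, the two players deviate in turn and pass a machine configuration to each other through their payoffs. With co-B\"uchi objectives, announcing one payoff creates an obligation to announce a next one, until the deviation history holds an assignment of exponentially many variables. With automata, the two players build such an assignment in alternation.

\subparagraph*{Related Work}
The closest work is~\cite{BGMR26}. It yields the doubly exponential upper bound mentioned above, and its reduction with three payoffs per player yields \exptime-hardness for automata objectives and an unbounded number of players. We know of no better bounds for our problems. With a single parity objective per player, constrained SPE existence is \np-complete~\cite{GU08,BRB22}.

Our characterization of SPE outcomes adapts the fixed-point method of Flesch and Predtetchinski~\cite{FP17}, and the requirements and negotiation games of Brice, Raskin and van den Bogaard~\cite{BRB22}. These were designed for totally ordered payoffs. The recursion on sets of payoffs is what we add to handle incomparability.

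Equilibria with vector payoffs go back to Shapley~\cite{Shapley59}. On finite trees, backward induction need not produce an SPE when preferences are partial, although SPEs exist for acyclic preferences~\cite{LeRoux07}. On graphs, NEs have been studied for ordered objectives~\cite{BBMU15}, weighted objectives~\cite{FKS25}, incomplete preferences~\cite{KFT24} and $\omega$-automatic preferences~\cite{BGR25,BFGR26}. Inclusion is one of the orders in~\cite{BBMU15}, but there every deviation must be worse than or equivalent to the equilibrium. As in~\cite{BGMR26}, we only require that no deviation be better.

Pareto-optimal responses also appear in Stackelberg--Pareto synthesis~\cite{BFRT24}, which is \np-complete for B\"uchi objectives and \nexptime-complete for parity objectives. In that problem the leader commits to a strategy, and optimality is only tested at the initial vertex. We borrow the term ``witness'' from that work. Finally, we remove the constraints from our lower bounds with a variant of the game without SPE of Solan and Vieille~\cite{SV03}.

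\subparagraph*{Structure of the Paper}
Section~\ref{sec:prelim} gives the definitions and states the results. Section~\ref{sec:membership} proves the upper bounds of the main theorem, and Section~\ref{sec:hardness} proves the lower bounds. NEs and total preorders are treated in Appendix~\ref{app:contrast}.

\section{Preliminaries}
\label{sec:prelim}

\subparagraph*{Arenas and Games}
An \emph{arena} consists of a finite directed graph $(V,E)$ in which every vertex has a successor, a finite set $\players$ of players, and an owner $\own(v)\in\players$ for each vertex $v$. \emph{Plays} are infinite paths and \emph{histories} are nonempty finite paths. A \emph{sink} is a vertex whose only successor is itself. We leave the owner of a vertex unspecified when it has only one successor.

An \emph{objective} is a subset of $V^\omega$. A \emph{B\"uchi} (resp.\ \emph{co-B\"uchi}) objective asks that a given target $T\subseteq V$ be visited infinitely (resp.\ finitely) often. A \emph{parity} objective assigns priorities to the vertices and asks that the least priority seen infinitely often be even. These three types are \emph{prefix-independent}: adding or removing a finite prefix does not affect them. A \emph{DBW} (resp.\ \emph{DPW}) objective is the language of a given deterministic B\"uchi (resp.\ parity) automaton over the alphabet $V$.

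In a \emph{game} $\game$, each player $i$ has a finite indexed family $O_i$ of objectives. His \emph{payoff} $\pay_i(\pi)\in P_i=2^{O_i}$ is the set of those that the play $\pi$ satisfies. He also has an irreflexive \emph{preference relation} $\pref_i$ on $P_i$, given by a Boolean circuit, where $p\pref_i q$ means that $q$ is preferred to $p$. We call $\game$ a \emph{Pareto game} if every $\pref_i$ is strict inclusion. When the player is clear from the context, we drop the index $i$ and write, for $R,D\subseteq P$,
\[
\Max(R)=\{p\in R\mid p\pref q\text{ for no }q\in R\},
\qquad
R_D=\{q\in P\mid d\pref q\text{ for no }d\in D\}.
\]
Thus $R_D$ is the set of payoffs that remain allowed under the deviation history $D$.

\subparagraph*{Strategies, Nash and Subgame Perfect Equilibria}
A \emph{strategy} of player $i$ maps each history ending in one of his vertices to a successor of that vertex. All strategies are pure. A play or history is \emph{consistent} with a strategy if it follows it at every vertex of its player. Given a profile $\bsigma=(\sigma_i)_{i\in\players}$ and a history $h$, the \emph{outcome} $\out{\bsigma}{h}$ is the play that begins with $h$ and then follows $\bsigma$.

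A payoff $p$ \emph{caps} player $i$ at $h$ (under $\bsigma$) if there is no strategy $\tau_i$ such that $p\pref_i\pay_i(\out{\tau_i,\bsigma_{-i}}{h})$. In that case $p$ also caps him at every extension of $h$ that he can produce by deviating alone. The profile $\bsigma$ is an \emph{SPE} from $v_0$ if $\pay_i(\out{\bsigma}{h})$ caps $i$ at $h$, for every player $i$ and every history $h$ from $v_0$. It is an \emph{NE} from $v_0$ if this holds for $h=v_0$.

\begin{example}
A single player has three objectives, ordered by inclusion. At $v_0$ he stops with payoff $\{1\}$ or moves to $v_1$. At $v_1$ he chooses between two sinks with payoffs $\{2\}$ and $\{1,3\}$. Choosing $\{2\}$ at $v_1$ is optimal, and $\{2\}$ is not preferred to $\{1\}$. Still, no SPE stops at $v_0$, because $\{1\}\subsetneq\{1,3\}$. A payoff must therefore be compared with all those reachable by further deviations.
\end{example}

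\subparagraph*{Studied Problems and Results}
The \emph{SPE existence problem} asks whether a given game has an SPE from a given vertex $v_0$. In the \emph{constrained} problem, a payoff $p_i$ is also given for each player $i$, and his payoff in $\out{\bsigma}{v_0}$ must be equal or preferred to $p_i$. In a Pareto game, the first problem is the case of the second where every $p_i$ is empty. The problems for NEs are defined in the same way.

\begin{theorem}
\label{thm:main}
For Pareto games, the SPE existence problem and the constrained SPE existence problem are both
\begin{enumerate}
\item \exptime-complete with B\"uchi objectives;
\item \nexptime-complete with co-B\"uchi objectives, and with parity objectives;
\item \expspace-complete with DBW objectives, and with DPW objectives.
\end{enumerate}
The lower bounds hold for two players, and the third holds for automata with a bounded number of states. The second and third upper bounds hold for all irreflexive preference relations given by circuits.
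\end{theorem}

\begin{theorem}
\label{thm:contrast}
For Pareto games, the constrained NE existence problem is in \np{} with B\"uchi objectives and with co-B\"uchi objectives, in \pspace{} with parity objectives, and in \exptime{} with DPW objectives. For games with DPW objectives in which every $\pref_i$ is the strict part of a total preorder, the constrained SPE existence problem is in \exptime.
\end{theorem}

\section{Membership Results}
\label{sec:membership}

In this section, we prove the upper bounds of Theorem~\ref{thm:main}.

\begin{proposition}
\label{prop:membership}
The (constrained) SPE existence problem is in \expspace{} for games with DPW objectives, in \nexptime{} for games with parity objectives, and in \exptime{} for Pareto games with B\"uchi objectives.
\end{proposition}

If the objectives are given by DPWs, we first replace the arena by its product with all the automata. Histories from the initial vertex correspond bijectively in the two arenas, so equilibria are preserved, and every objective becomes a parity objective. Hence \emph{all objectives in this section are prefix-independent}. The numbers of objectives and of distinct priorities are polynomial in the input size. The number $|V|$ of vertices is at most exponential for DPW objectives, and polynomial otherwise.

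\subsection{Guarded Games}

We first describe the task of the other players while one player keeps deviating. The same notion will serve for two of the lower bounds, so this subsection does not use prefix-independence.

A \emph{guarded game} $\guarded$ is played on an arena with two players, Eve and Adam. Only Adam has a payoff function $\pay$ and a preference relation $\pref$. In addition, each vertex $v$ carries a \emph{guard} $\Gamma_v\subseteq V^\omega$. Fix an initial vertex $v_0$. For a strategy $\sigma$ of Eve and a history $h$ from $v_0$ consistent with $\sigma$, let $\Ran(\sigma,h)$ be the set of payoffs of the plays that extend $h$ and are consistent with $\sigma$. The \emph{range} of $\sigma$ is $\Ran(\sigma,v_0)$.

\begin{definition}
A \emph{witness} for $h=\pi_0\dots\pi_k$ is a play $\pi$ that extends $h$, is consistent with $\sigma$, and satisfies
\[
\pay(\pi)\in\Max(\Ran(\sigma,h))
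\qquad\text{and}\qquad
\pi\in\Gamma_{\pi_l}\text{ for all }l\ge k.
\]
The strategy $\sigma$ is \emph{credible} from $v_0$ if every history from $v_0$ consistent with $\sigma$ has a witness.
\end{definition}

\begin{lemma}
\label{lem:plan}
If $\sigma$ is credible, then Adam has a strategy $\tau$ such that $\out{\sigma,\tau}{h}$ is a witness for $h$, for every history $h$ from $v_0$ consistent with $\sigma$.
\end{lemma}

\begin{proof}
The set $\Ran(\sigma,h)$ can only shrink when $h$ grows. So a witness for $h$ is also a witness for each of its longer prefixes. Choose witnesses $\pi^h$ by induction on $h$: let $\pi^{hv}=\pi^h$ if $hv$ is a prefix of $\pi^h$, and let $\pi^{hv}$ be any witness otherwise. The strategy $\tau$ that follows $\pi^h$ at $h$ satisfies $\out{\sigma,\tau}{h}=\pi^h$.
\end{proof}

\subsection{Correspondence with SPEs}

A \emph{requirement} $\Lambda$ assigns a set $\Lambda(v)\subseteq P_{\own(v)}$ to each vertex $v$ of $\game$. A play $\pi$ \emph{respects} $\Lambda$ if $\pay_{\own(v)}(\pi)\in\Lambda(v)$ for every vertex $v$ that it visits.

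For a player $i$, let $\guarded_{\Lambda,i}$ be the guarded game on the arena of $\game$ in which Adam is player $i$, Eve is the coalition of the other players, and $\Gamma_v=\{\pi\mid\pay_{\own(v)}(\pi)\in\Lambda(v)\}$. For $R\subseteq P_i$, let $Z_{\Lambda,i}(R)$ be the set of vertices from which Eve has a credible strategy with range included in $R$. Define a new requirement by
\[
F(\Lambda)(v)=\{p\in P_i\mid v\in Z_{\Lambda,i}(R_{\{p\}})\},\qquad\text{where } i=\own(v).
\]
We call $\Lambda$ \emph{stable} if $\Lambda(v)\subseteq F(\Lambda)(v)$ for all $v$.

\begin{proposition}
\label{prop:correspondence}
A play from $v_0$ is the outcome of an SPE if and only if it respects some stable requirement.
\end{proposition}

\begin{proof}
Let $\bsigma$ be an SPE from $v_0$. Let $\Lambda(v)$ be the set of payoffs $\pay_{\own(v)}(\out{\bsigma}{h})$, where $h$ ranges over the histories from $v_0$ to $v$. Every prefix of $\out{\bsigma}{h}$ that extends $h$ has the same outcome as $h$. Hence the suffix of $\out{\bsigma}{h}$ starting at the last vertex of $h$ respects $\Lambda$. In particular, so does $\out{\bsigma}{v_0}$.

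Let $p\in\Lambda(v)$ come from the history $h$, and let $i=\own(v)$. The behavior of $\bsigma_{-i}$ after $h$ is a strategy of Eve from $v$ in $\guarded_{\Lambda,i}$. Its range is included in $R_{\{p\}}$, because $p$ caps $i$ at $h$. It is credible, because the outcomes of $\bsigma$ after the extensions of $h$ provide witnesses. So $\Lambda$ is stable.

Conversely, let $\pi$ respect a stable requirement $\Lambda$. For each $v$ and each $p\in\Lambda(v)$, fix a credible strategy $\sigma^{v,p}$ from $v$ in $\guarded_{\Lambda,\own(v)}$ with range included in $R_{\{p\}}$. Complete it into a profile $\bsigma^{v,p}$ by Lemma~\ref{lem:plan}. We define a profile $\bsigma$ that works in \emph{modes}.
\begin{itemize}
\item The initial mode follows $\pi$ and belongs to no player.
\item The mode $(v,p)$ belongs to $\own(v)$. It starts at an occurrence of $v$, and it applies $\bsigma^{v,p}$ to the \emph{local history}, that is, the part of the history from that occurrence on.
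\end{itemize}
The \emph{plan} at a history is the play obtained if everybody follows the current mode from there. The mode changes only when a player $j$ to whom it does not belong leaves the plan, say at vertex $v$. The new mode is then $(v,p)$, started at this occurrence of $v$, where $p$ is the payoff of $j$ in the abandoned plan.

In mode $(v,p)$, the local history is always consistent with $\sigma^{v,p}$, so the plan provides a witness for it. Thus, in every mode, the suffix of the plan from the current vertex respects $\Lambda$. This gives $p\in\Lambda(v)$ at each change of mode, and $\bsigma$ is well defined. Its outcome from $v_0$ is $\pi$.

Consider a history $h$, a player $j$, and $p=\pay_j(\out{\bsigma}{h})$. Let $\rho$ be a play that $j$ can produce from $h$ by deviating alone. By irreflexivity, we may assume $\rho\neq\out{\bsigma}{h}$. If the mode at $h$ belongs to $j$, it never changes along $\rho$. Then $\pay_j(\rho)$ is not preferred to $p$, since the plan at $h$ provides a witness. Otherwise, the first deviation of $j$ starts a mode $(v,p)$ that lasts forever, and $\pay_j(\rho)\in R_{\{p\}}$. Hence $\bsigma$ is an SPE.
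\end{proof}

Enlarging $\Lambda$ enlarges the guards, so $F$ is monotone. Iterating $F$ from the full requirement therefore reaches the greatest stable requirement $\Lambda^*$ in at most $|V|\cdot\max_i|P_i|$ steps. The SPE outcomes are exactly the plays that respect $\Lambda^*$.

\subsection{The Proposal Game}

It remains to compute the sets $Z_{\Lambda,i}(R)$. We fix $\Lambda$ and $i$, and write $Z(R)$. This set is monotone in $R$. We also write
\[
Z^{<}(R)=\bigcup_{R'\subsetneq R}Z(R').
\]

Let $B,R\subseteq P$ and $X\subseteq V$. The \emph{proposal game} is a variant of the negotiation game of~\cite{BRB22}. It is played in rounds by Prover and Challenger. A round starts at a vertex $u$.
\begin{itemize}
\item If $u\in X$, Prover wins.
\item Otherwise, she must propose a play $\pi$ from $u$ that respects $\Lambda$ and has $\pay(\pi)\in B$. She loses if there is none.
\item Challenger may accept, and then Prover wins. He may instead choose a position $k$ with $\own(\pi_k)=i$ and a successor $u'\neq\pi_{k+1}$ of $\pi_k$. The segment $\pi_0\dots\pi_k$ is then recorded, and the next round starts at $u'$.
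\end{itemize}
If there are infinitely many rounds, Prover wins when the concatenation of the recorded segments has its payoff in $R$. Let $\Phi(B,R,X)$ be the set of vertices from which Prover has a winning strategy. It is monotone in its three arguments.

No deviation history appears in this game. The next lemma shows that one is only needed when the range shrinks.

\begin{lemma}
\label{lem:recursion}
\leavevmode
\begin{enumerate}
\item[(a)] If $B\subseteq\Max(R)$ and $X\subseteq Z(R)$, then $\Phi(B,R,X)\subseteq Z(R)$.
\item[(b)] $Z(R)=\Phi(\Max(R),R,Z^{<}(R))$.
\item[(c)] If $v\in Z(R)$, there is $S\subseteq R$ such that $v\in\Phi(\Max(S),S,Z^{<}(S))$ and $|Z(S')|<|Z(R)|$ for all $S'\subsetneq S$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Take a winning strategy of Prover. Eve follows the current proposal, and treats each move of Adam that leaves it as a move of Challenger. When a round starts in $X$, she switches forever to a credible strategy with range included in $R$.

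A play consistent with this strategy either eventually follows one proposal, or contains the switch, or consists of infinitely many recorded segments. In all three cases its payoff is in $R$. After the switch, witnesses are inherited from the credible strategy. Before the switch, the current proposal provides a witness: it respects $\Lambda$, and its payoff is maximal in $R$, hence in every subset of $R$ that contains it.

(b) The inclusion $\supseteq$ follows from (a). Let $\sigma$ be credible from $v$, with range included in $R$. Prover keeps the following invariant: the recorded segments, followed by the current vertex $u$, form a history $h$ consistent with $\sigma$. The behavior of $\sigma$ after $h$ is a credible strategy from $u$ with range $\Ran(\sigma,h)\subseteq R$. So if $u\notin Z^{<}(R)$, then $\Ran(\sigma,h)=R$. In that case a witness for $h$ has its payoff in $\Max(R)$, and Prover proposes its suffix from $u$. This preserves the invariant. Infinitely many rounds produce a play consistent with $\sigma$, whose payoff is in $R$.

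(c) Take an inclusion-minimal $S\subseteq R$ with $v\in Z(S)$, and apply (b) to $S$. For $S'\subsetneq S$, we have $Z(S')\subseteq Z(R)\setminus\{v\}$.
\end{proof}

An \emph{Emerson--Lei} objective is a Boolean formula $\varphi$ over atoms $\Inf(T)$, which state that the target $T$ is visited infinitely often. A zero-sum game with $s$ vertices and such an objective over $k$ targets can be solved in time $|\varphi|\cdot(ks)^{O(k)}$~\cite{BFRT24,HLP24}.

\begin{lemma}
\label{lem:cost}
Given $\Lambda,i,B,R,X$, the set $\Phi(B,R,X)$ can be computed in time exponential in the size of the original input. So can the set of payoff profiles of the plays from $v_0$ that respect $\Lambda$.
\end{lemma}

\begin{proof}
As in~\cite{BGMR26}, we let Prover reveal her proposal edge by edge. If a round starts in $X$, she wins. Otherwise she announces a payoff profile $\bar p$ with $p_i\in B$, which is stored in the state. At a vertex $u$, she loses if $p_{\own(u)}\notin\Lambda(u)$, and otherwise she suggests an edge. Challenger accepts the edge or, if $\own(u)=i$, takes another one and thereby starts a new round. With finitely many rounds, Prover wins if the play has the last announced profile. With infinitely many rounds, she wins if the payoff of $i$ is in $R$.

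A winning strategy in the proposal game can be revealed in this way. Conversely, given a winning strategy in the new game, Prover proposes in each round the play that would result if Challenger accepted all edges from then on. This is a legal proposal, since she wins that play. So the two games have the same winner.

The new game has exponentially many states. Its objective is an Emerson--Lei formula of exponential size over polynomially many targets. These are the winning and losing sinks, the starts of rounds, one target for each priority of each objective, and, for each objective, the states where it belongs to the announced profile. The first claim follows.

For the second claim, consider each profile $\bar p$ in turn. Make the vertices $u$ with $p_{\own(u)}\notin\Lambda(u)$ losing, and solve the one-player game whose objective is to have profile $\bar p$.
\end{proof}

\subsection{The Three Algorithms}

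The B\"uchi case needs one more lemma.

\begin{lemma}
\label{lem:positional}
Consider a Pareto game with B\"uchi objectives, and let $R$ be closed under subsets. If $v\in\Phi(B,R,X)$, then $v\in\Phi(B',R,X)$ for some $B'\subseteq B$ with $|B'|\le|V|$.
\end{lemma}

\begin{proof}
Each deviation from a proposal determines a pair $(q,u')$. Here $q$ is the set of objectives of player $i$ whose target meets the recorded segment, and $u'$ is the start of the next round. The \emph{summary} of a proposal is the set of pairs of all its deviations. The proposal game is equivalent to a game on a finite graph: at $u$, Prover chooses the summary of a legal proposal, and then Challenger accepts or chooses a pair in it.

After infinitely many rounds, the payoff is the union of the sets $q$ chosen infinitely often. Since $R$ is closed under subsets, this union is in $R$ if and only if, for some $r\in R$, pairs with $q\not\subseteq r$ are chosen only finitely often. This is a Rabin objective, and a player who wins a Rabin objective wins it with a positional strategy~\cite{Zielonka98}. Such a strategy uses at most one summary at each $u\in V$. Choose a legal proposal for each of them, and let $B'$ be the set of their payoffs.
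\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:membership}]
By Proposition~\ref{prop:correspondence} and Lemma~\ref{lem:cost}, it suffices to compute $\Lambda^*$, or to guess a requirement and certify that it is stable. Computing $\Lambda^*$ takes exponentially many evaluations of sets $Z(R_{\{p\}})$.

\medskip\noindent\emph{DPW objectives.}
Evaluate the recursion of Lemma~\ref{lem:recursion}(b) depth first. Its depth is at most $|P|+1$. Each level stores $R$, the subset $R'$ under consideration, and the part of $Z^{<}(R)$ found so far. With Lemma~\ref{lem:cost}, this takes exponential space.

\medskip\noindent\emph{Parity objectives.}
A \emph{certificate} is a finite tree with labels $(u,S)\in V\times 2^P$, such that at each node $(u,S)$:
\begin{itemize}
\item every child $(u',S')$ has $S'\subseteq S$;
\item $u\in\Phi(\Max(S),S,X)$, where $X$ is the set of vertices labeling the children.
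\end{itemize}
By Lemma~\ref{lem:recursion}(a) and induction, every node $(u,S)$ of a certificate satisfies $u\in Z(S)$.

Conversely, let $v\in Z(R)$. We show by induction on $|Z(R)|$ that there is a certificate with root $(v,S)$ for some $S\subseteq R$, with at most $|Z(R)|$ levels and at most $|V|$ children per node. Take $S$ from Lemma~\ref{lem:recursion}(c). For each $u\in Z^{<}(S)$, choose $S'\subsetneq S$ with $u\in Z(S')$. Since $|Z(S')|<|Z(R)|$, the induction hypothesis gives a certificate for $u$ and $S'$, which we attach to the root.

This tree has at most $(|V|+1)^{|V|}$ nodes, and $|V|$ is polynomial. We can thus guess $\Lambda$, together with a certificate of $v\in Z_{\Lambda,\own(v)}(R_{\{p\}})$ for each $v$ and each $p\in\Lambda(v)$, and check everything in exponential time.

\medskip\noindent\emph{B\"uchi objectives in Pareto games.}
For $D\subseteq P$, define $Z_0(D)=\varnothing$ and
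\[
Z_{k+1}(D)=\bigcup_{B}\Phi\bigl(B,\,R_{D\cup B},\,Z_k(D\cup B)\bigr),
\]
where $B$ ranges over the sets of at most $|V|$ payoffs such that $B\subseteq R_{D\cup B}$. Such a set is included in $\Max(R_{D\cup B})$. Hence $Z_k(D)\subseteq Z(R_D)$, by Lemma~\ref{lem:recursion}(a) and induction.

Conversely, we prove by induction on $k$ that $R\subseteq R_D$ and $|Z(R)|\le k$ imply $Z(R)\subseteq Z_k(D)$. This is clear for $k=0$. Let $k>0$ and $v\in Z(R)$, and take $S$ from Lemma~\ref{lem:recursion}(c). The set $R_{D\cup\Max(S)}$ contains $S$ and is closed under subsets. By Lemma~\ref{lem:positional}, there is $B\subseteq\Max(S)$ with $|B|\le|V|$ and
\[
v\in\Phi\bigl(B,\,R_{D\cup\Max(S)},\,Z^{<}(S)\bigr).
\]
We have $B\subseteq S\subseteq R_{D\cup\Max(S)}\subseteq R_{D\cup B}$. The induction hypothesis, applied to each $S'\subsetneq S$, gives $Z^{<}(S)\subseteq Z_{k-1}(D\cup B)$. By monotonicity of $\Phi$, we get $v\in Z_k(D)$.

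Therefore $Z(R_{\{p\}})=Z_{|V|}(\{p\})$. The recursion that defines this set has depth $|V|$ and branching at most $(|P|+1)^{|V|}$, so it can be evaluated in exponential time.
\end{proof}

In the B\"uchi case, the algorithm only meets deviation histories with at most $|V|^2+1$ elements.

\section{Hardness Results}
\label{sec:hardness}

In this section, we prove the lower bounds of Theorem~\ref{thm:main}. All preference relations are strict inclusion, and the two players are called Adam and Eve.

\subsection{Removing the Constraints}

Our three reductions go through the \emph{capped SPE problem}. Its input is a two-player Pareto game, a vertex $v_0$, and a nonempty payoff $p$ of Adam. It asks whether there is an SPE from $v_0$ under which $p$ caps Adam at $v_0$. The following lemma adapts the example of~\cite{SV03}.

\begin{lemma}
\label{lem:wrapper}
For each of the B\"uchi, co-B\"uchi and DBW types, the capped SPE problem reduces in polynomial time to the SPE existence problem for two-player Pareto games of the same type. Each DBW gains only a bounded number of states.
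\end{lemma}

\begin{proof}
Let $O_A$ and $O_E$ be the objectives of Adam and Eve in the given game $\game$. We add a vertex $s_A$ of Adam, a vertex $s_E$ of Eve, and two sinks $r$ and $d$. The successors of $s_A$ are $r$, $v_0$ and $s_E$. The successors of $s_E$ are $d$ and $s_A$. The initial vertex is $s_A$.

Adam gets a new objective $x$, and Eve gets new objectives $y$ and $y'$. A play that enters $\game$ has the payoffs of its suffix from $v_0$ and satisfies no new objective. The other plays have the following payoffs.
\begin{center}
\begin{tabular}{lll}
\toprule
Play & Adam & Eve\\
\midrule
ends in $r$ & $p$ & $O_E\cup\{y,y'\}$\\
ends in $d$ & $O_A\cup\{x\}$ & $O_E\cup\{y\}$\\
$(s_As_E)^\omega$ & $\varnothing$ & $O_E\cup\{y,y'\}$\\
\bottomrule
\end{tabular}
\end{center}
For B\"uchi and co-B\"uchi objectives, this amounts to choosing which targets contain the new vertices. A DBW gets a new initial state that loops on $s_A$ and $s_E$, and an accepting and a rejecting sink.

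Suppose that $\game$ has an SPE under which $p$ caps Adam. Use it after every entry into $\game$, let Adam always move from $s_A$ to $r$, and let Eve always move from $s_E$ to $s_A$. At $s_A$ and $s_E$, Eve then satisfies all her objectives. Adam gets $p$, cannot reach $d$, and is capped by $p$ in $\game$. So this profile is an SPE.

Conversely, take an SPE of the new game. If Adam moves to $r$ at some history $h$, then $p$ caps him at $h$, hence at $hv_0$. The behavior after $hv_0$ is then the required SPE of $\game$.

Assume that he never moves to $r$, and consider the outcome from a history ending in $s_E$. It does not enter $\game$, since Eve would prefer $d$. It is not $(s_As_E)^\omega$, since Adam would prefer $r$. So it ends in $d$. As Adam prefers $d$ to every play that enters $\game$, he always moves from $s_A$ to $s_E$. But then Eve profits from never moving to $d$, a contradiction.
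\end{proof}

\subsection{EXPTIME-Hardness}

\begin{proposition}
\label{prop:exptime}
The SPE existence problem is \exptime-hard for two-player Pareto games with B\"uchi objectives.
\end{proposition}

A \emph{product safety game} is given by finite sets $Q$ and $\Sigma$, partial functions $\delta_1,\dots,\delta_n\colon Q\times\Sigma\times\Sigma\to Q$, and an initial configuration $c^0\in Q^n$. In a configuration $c$, player $\forall$ chooses $a\in\Sigma$ and then player $\exists$ chooses $b\in\Sigma$. The next configuration is $\delta(c,a,b)=(\delta_k(c_k,a,b))_{k\le n}$. Player $\exists$ wins if all its components are always defined.

Deciding the winner is \exptime-hard, by a cell-by-cell check like the one in~\cite{BGMR26}. Start from the acceptance problem for alternating Turing machines that use $n$ cells and halt on every branch~\cite{CKS81}, where every non-halting configuration has a successor. Let $\Sigma$ be the set of transitions. Component $k$ stores the control state, the head position and the content of cell $k$. It stays unchanged in the accepting state, and $\delta_k$ is undefined in the rejecting state. In any other state, the component is updated according to $b$, provided that
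\begin{itemize}
\item $b$ starts in the stored state and, if the head is on cell $k$, reads the stored symbol;
\item $b=a$ if the state is universal and $a$ has the same source state and read symbol as $b$.
\end{itemize}
Then $\exists$ wins if and only if the machine accepts.

By adding fresh states fixed by all letters, we assume that $|Q|\ge3$ and that each $\delta_k(\cdot,a,b)$ is defined somewhere.

\subparagraph*{Arena and Plays}
The game has four \emph{phases} $t\in\mathbb{Z}/4\mathbb{Z}$. The \emph{reader} of phase $t$ is Adam if $t$ is even and Eve if $t$ is odd. The other player is the \emph{writer}, who is thus the reader of phases $t-1$ and $t+1$. The arena is as follows.
\begin{itemize}
\item The initial vertex $v_0$ belongs to Adam and leads to the vertices $e_{0,a}$, for $a\in\Sigma$.
\item Each \emph{entry} $e_{t,a}$ belongs to the writer of phase $t$. It leads to a sink $y_t$, to all entries $e_{t+1,a'}$, and to the vertex $g_1$ of each \emph{module} $M_{t,a,b}$, for $b\in\Sigma$.
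\item The module $M_{t,a,b}$ has its own vertices $g_1,\dots,g_n$, owned by the writer. The successors of $g_k$ are vertices $(k,q)$ of the module, one for each $q$ such that $\delta_k(q,a,b)$ is defined. The reader owns $(k,q)$. He either continues to $g_{k+1}$, where $g_{n+1}=g_1$, or \emph{escapes} to a sink $z_{t,k,q}$.
\end{itemize}

\subparagraph*{Objectives}
Let $K_t=\{t\}\times\{1,\dots,n\}\times Q$, and encode a configuration $c$ by $[c]_t=\{(t,k,c_k)\mid k\le n\}$. The objectives of the reader of phase $t$ are indexed by $K_t\cup K_{t+2}\cup\{\star\}$. The payoffs are given below, with the roles of phase $t$.
\begin{center}
\begin{tabular}{lll}
\toprule
Play & Reader & Writer\\
\midrule
ends in $y_t$ & $K_t$ & $K_{t-1}$\\
ends in $z_{t,k,q}$ & $K_t\setminus\{(t,k,q)\}$ & $\varnothing$\\
stays in $M_{t,a,b}$ & $\{\star\}$ & $\{(t+1,k,\delta_k(q,a,b))\mid (k,q)\text{ occurs infinitely often}\}$\\
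\bottomrule
\end{tabular}
\end{center}
A play that stays in the entries gives $\varnothing$ to both players. All these objectives are B\"uchi objectives. The cap is $p=[c^0]_0$.

\subparagraph*{Correctness of the Reduction}
The idea is that a cap $[c]_t$ on the reader forces the writer to spell $c$. Her own payoff then encodes the next configuration, and caps her in the next phase.

\begin{proof}[Proof of Proposition~\ref{prop:exptime}]
By Lemma~\ref{lem:wrapper}, it suffices to show that $\exists$ wins if and only if some SPE is such that $p$ caps Adam at $v_0$.

Take such an SPE. Let $W$ be the set of configurations $c$ with the following property: for some $t$ and for all $a$, the payoff $[c]_t$ caps the reader of phase $t$ at some history ending in $e_{t,a}$. Then $c^0\in W$. Let $c\in W$ and $a\in\Sigma$, and let $h$ be a corresponding history. We find $b$ with $\delta(c,a,b)\in W$, which shows that $\exists$ wins.

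At $h$, the writer does not move to $y_t$, since the reader would get $K_t\supsetneq[c]_t$. She does not move to an entry of phase $t+1$ either, since the reader owns that entry and could obtain $K_t$ at $y_{t+1}$. So she enters a module $M_{t,a,b}$. The outcome from $h$ stays in this module: an escape would give her $\varnothing$, and she would prefer $y_t$.

Suppose that this outcome visits $(k,q)$ with $q\neq c_k$. By escaping there, the reader gets $K_t\setminus\{(t,k,q)\}$. This set contains $[c]_t$, strictly because $|Q|\ge3$, which contradicts the cap. So the outcome only visits the pairs $(k,c_k)$. Hence $c'=\delta(c,a,b)$ is defined, and the payoff of the writer is $[c']_{t+1}$. This payoff caps her at $h$, and therefore at $he_{t+1,a'}$ for all $a'$. As she is the reader of phase $t+1$, we get $c'\in W$.

Conversely, suppose that $\exists$ wins. We label each history ending in an entry with a configuration that is winning for $\exists$, starting with $c^0$ for the histories $v_0e_{0,a}$. Let $h$ end in $e_{t,a}$ and have label $c$. Choose $b$ such that $c'=\delta(c,a,b)$ is winning, and give the label $c'$ to all histories $he_{t+1,a'}$. At $h$, the writer enters $M_{t,a,b}$, where she always chooses the vertices $(k,c_k)$. The reader continues at these vertices. He escapes at all his other vertices in this module, and at all his vertices in any other module entered from $h$. The remaining choices, including the one at $v_0$, are arbitrary.

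Consider a subgame that starts inside a module. The payoffs available to the reader are pairwise incomparable, so he has no profitable deviation. The writer either gets $\varnothing$ whatever she does, or she gets $[c']_{t+1}$ and can only change it to $\varnothing$.

Now consider the history $h$. The reader gets $\{\star\}$, and his deviations give the sets $K_t\setminus\{(t,k,c_k)\}$. So both $\{\star\}$ and $[c]_t$ cap him at $h$. The writer gets $[c']_{t+1}$. Deviating to $y_t$ gives her $K_{t-1}$, and deviating into or inside a module gives her $\varnothing$. If she moves to a next entry, she becomes the reader with label $c'$, and we have just seen that $[c']_{t+1}$ caps her there. Finally, $\{\star\}$ and $[c^0]_0$ cap Adam at every $v_0e_{0,a}$, hence at $v_0$. So the profile is an SPE with the required cap.
\end{proof}

\subsection{From Guarded Games to SPEs}

For the two remaining lower bounds, we show that guards can be enforced by Eve's own preferences. As an input, a guarded game is now given by Adam's objectives $O_A$, a second family of objectives $O_G$, and a subset $O(v)\subseteq O_G$ for each vertex $v$. The guard $\Gamma_v$ is the intersection of the objectives in $O(v)$. When we do not specify $O(v)$, it is empty.

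\begin{lemma}
\label{lem:guards}
For each of the co-B\"uchi and DBW types, the existence of a credible strategy in a guarded game reduces in polynomial time to the capped SPE problem of the same type. Each DBW gains only a bounded number of states.
\end{lemma}

\begin{proof}
Let $\guarded$ be the guarded game. We first add the trivial objective $V^\omega$ to $O_G$ and to every $O(v)$, so that no $O(v)$ is empty. Then we replace each vertex $v$ by a path $v^1\to v^2\to v$, and each edge $(v,u)$ by $(v,u^1)$. The owner of $v$ is unchanged. Adam owns $v^1$, from which he may also \emph{veto} by moving to a sink $\bot$. Eve owns $v^2$, from which she may also \emph{exit} to a sink $z_o$, for each $o\in O(v)$. The initial vertex is $v_0^1$.

A play that avoids the new sinks is called \emph{regular}, and we identify it with a play of $\guarded$. Adam gets new objectives $\eta,\nu,\rho,\rho'$. Eve's objectives are $O_G$ and a new objective $\star$.
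\begin{center}
\begin{tabular}{lll}
\toprule
Play & Adam & Eve\\
\midrule
regular play $\pi$ & $\pay(\pi)\cup\{\eta\}$ & $\{o\in O_G\mid\pi\text{ satisfies }o\}$\\
ends in $\bot$ & $\{\nu\}$ & $\varnothing$\\
ends in $z_o$ & $\{\rho,\rho'\}$ & $(O_G\setminus\{o\})\cup\{\star\}$\\
\bottomrule
\end{tabular}
\end{center}
For co-B\"uchi objectives, we only have to choose which targets contain the new sinks. A DBW keeps its state on the vertices $v^1$ and $v^2$, and moves to an accepting or rejecting sink on a new sink. The cap is $p=\{\rho\}$. Note that Eve prefers $z_o$ to a regular play exactly when this play violates $o$.

Take an SPE under which $p$ caps Adam. Then Eve never exits at a history consistent with her strategy, so this strategy induces a strategy $\sigma$ in $\guarded$. Let $h$ be a history of $\guarded$ consistent with $\sigma$ and ending in $v$. Let $\pi$ be the outcome from the corresponding history ending in $v^2$. It does not end in a sink $z_o$. It does not end in $\bot$ either, since Eve would prefer to exit at $v^2$. So $\pi$ is regular. It satisfies the guards of all vertices from this occurrence of $v$ on, since otherwise Eve would have a profitable exit. Its payoff is maximal in $\Ran(\sigma,h)$, since Adam can produce every extension of $h$ consistent with $\sigma$. Thus $\pi$ is a witness for $h$, and $\sigma$ is credible.

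Conversely, let $\sigma$ be credible, and take $\tau$ from Lemma~\ref{lem:plan}. As long as Eve has not deviated, the players follow $(\sigma,\tau)$ and neither veto nor exit. Once Eve has deviated, Adam vetoes at every vertex $v^1$, Eve exits at every vertex $v^2$, and the other choices are arbitrary. Adam cannot reach a sink $z_o$ on his own, so $p$ caps him at the initial vertex.

Consider a subgame after a deviation of Eve, not starting in a sink. If it starts at some $v^2$, Adam has no influence, and Eve gets a payoff that none of her payoffs strictly contains. Otherwise, Eve gets $\varnothing$ whatever she does, and Adam gets $\{\nu\}$, which none of his payoffs strictly contains.

In any other subgame not starting in a sink, the outcome is a witness. A deviation of Adam gives either another regular play consistent with $\sigma$, or $\bot$, which loses $\eta$. Neither is profitable. The first deviation of Eve either leads to a vertex $u^1$, where Adam vetoes, or is an exit to some $z_o$ such that the witness satisfies $o$. Neither is profitable. So the profile is an SPE.
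\end{proof}

\subsection{NEXPTIME-Hardness}

\begin{proposition}
\label{prop:nexptime}
The SPE existence problem is \nexptime-hard for two-player Pareto games with co-B\"uchi objectives.
\end{proposition}

Let $n\ge1$ and $N=2^n$, and identify $\{0,1\}^n$ with $\{0,\dots,N-1\}$. A \emph{succinct formula} $\Psi$ has variables $X_u$ and clauses $C_c$, for $u,c\in\{0,1\}^n$. A \emph{literal of $\Psi$} is a word $\lambda=ub\in\{0,1\}^{n+1}$, which stands for ``$X_u=b$''. Each clause has three literals, computed from $c$ by a given circuit. Satisfiability of succinct formulas is \nexptime-complete~\cite[Chapter~20]{Papadimitriou94}.

For a binary word $x$, let $[x]=\{(k,x_k)\mid 1\le k\le|x|\}$. Let $L=\{1,\dots,n\}\times\{0,1\}$ and $K=\{1,\dots,n+1\}\times\{0,1\}$.

\subparagraph*{Reduction}
We build a guarded game. Adam's objectives are indexed by the disjoint union of $L$ and $K$, plus one objective $\kappa$. We write a payoff without $\kappa$ as a pair of subsets of $L$ and $K$. For each \emph{address} $x\in\{0,1\}^n$, define two sets of payoffs, called \emph{options}:
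\[
\Opt^1_x=\{([x+1],[xb])\mid b\in\{0,1\}\},
\qquad
\Opt^2_x=\{(L,[\lambda])\mid\lambda\in C_x\},
\]
where $x+1$ is taken modulo $N$. An option of the first kind declares the literal $xb$ false, and names the next address. An option of the second kind selects a literal of the clause $C_x$. Options of the same kind have the same size. Hence
\begin{equation}
\label{eq:options}
\begin{minipage}{0.85\textwidth}
one option is strictly included in another if and only if the former declares false the literal that the latter selects.
\end{minipage}
\end{equation}

For $g\in\{1,2\}$, the relation ``$S\in\Opt^g_x$'' has a circuit of polynomial size. We turn it into a CNF formula $\psi^g$ with address variables $x_1,\dots,x_n$, one variable $y_o$ for each objective $o\neq\kappa$, and auxiliary variables for the gates. A pair $(x,S)$ extends to a model of $\psi^g$ if and only if $S\in\Opt^g_x$. We add the clause $z\vee\neg z$ for every variable $z$, and order the clauses so that the $k$-th one is $x_k\vee\neg x_k$ for $k\le n$.

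\subparagraph*{Arena and Plays}
There is one gadget for each $g\in\{1,2\}$, and the initial vertex is $w^1_1$.
\begin{itemize}
\item For the $k$-th clause of $\psi^g$, Eve has a vertex $w^g_k$, with a successor $(g,k,\ell)$ for each literal $\ell$ of that clause. Adam owns $(g,k,\ell)$. It leads to $w^g_{k+1}$ or, for the last clause, to the final loop of the gadget.
\item The \emph{final loop} goes cyclically through the variables $z$ of $\psi^g$. For each of them, Eve chooses between two vertices $f^g_z$ and $f^g_{\neg z}$. The loop cannot be left.
\item For $k\le n$, Adam may also \emph{abort} at $(g,k,\ell)$. He then moves to $t_{(k,b)}$, where $b$ is the value that $\ell$ gives to $x_k$.
\item The \emph{abort vertices} $t_o$, for $o\in L$, are shared by the gadgets and belong to Adam. They lead to $w^1_1$, to $w^2_1$, and to a sink $\mathsf{quit}$.
\end{itemize}

\subparagraph*{Objectives and Guards}
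The objective $\kappa$ is to end in $\mathsf{quit}$. Any other objective $o$ of Adam is to visit only finitely often the vertices $\mathsf{quit}$, $f^1_{\neg y_o}$, $f^2_{\neg y_o}$ and, if $o\in L$, the vertex $t_o$. This gives the following payoffs.
\begin{itemize}
\item A play ending in $\mathsf{quit}$ has payoff $\{\kappa\}$.
\item A play that eventually repeats one assignment $\theta$ in a final loop has payoff $\{o\mid\theta(y_o)=1\}$.
\item A play with infinitely many aborts has payoff $(L\setminus I,K)$, where $I\neq\varnothing$ is the set of those $o$ such that $t_o$ is visited infinitely often.
\end{itemize}
The guard of $(g,k,\ell)$ is to end in the final loop of gadget $g$ and to visit $f^g_{\neg\ell}$ finitely often. The guard of an abort vertex is to end in $\mathsf{quit}$. All of these are co-B\"uchi objectives.

\subparagraph*{Correctness of the Reduction}
The arena has no counter. It is Adam's threat to abort forever that forces Eve to go through all the addresses.

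\begin{proof}[Proof of Proposition~\ref{prop:nexptime}]
By Lemmas~\ref{lem:wrapper} and~\ref{lem:guards}, it suffices to show that $\Psi$ is satisfiable if and only if Eve has a credible strategy.

Let $\sigma$ be credible. Call a history consistent with $\sigma$ and ending in $w^g_1$ a \emph{$g$-start}. Its \emph{address} is the word that Eve spells at $w^g_1,\dots,w^g_n$ if Adam does not abort. Let $h$ be a $g$-start with address $x$, and consider a witness for $h$. The guard of the next vertex forces it to end in a final loop. So it visits no abort vertex after $h$, because of the guards of these vertices. It therefore passes one literal of each clause of $\psi^g$. By the guards of these literals, it eventually repeats a model of $\psi^g$ with address $x$. Its payoff, which we denote by $d(h)$, is thus in $\Opt^g_x$.

\medskip\noindent\emph{Claim.} Let $h$ be a $1$-start with address $u$, let $h'$ be a $1$-start equal to or extending $h$, and let $g\in\{1,2\}$. Then $h'$ has a proper extension that is a $g$-start with address $u+1$.

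\medskip
Suppose not. From $h'$, Adam aborts once, and from then on he always moves from the abort vertices to $w^g_1$. Each $g$-start reached in this way has an address $x\neq u+1$, and Adam aborts at a position where $x$ and $u+1$ differ. The resulting play extends $h$ and is consistent with $\sigma$. Its payoff is $(L\setminus I,K)$ with $I\cap[u+1]=\varnothing$. This strictly contains $d(h)$, which has the form $([u+1],[ub])$. That contradicts the maximality of $d(h)$ and proves the claim.

By the claim, there is a chain of $N$ $1$-starts, each extending the previous one, in which every address occurs. Let $h_u$ be the one with address $u$, and let $h'$ be the longest. Define $X_u$ so that the literal declared false by $d(h_u)$ is indeed false. Let $C_c$ be a clause. By the claim applied to $h_{c-1}$ and $h'$, some $2$-start $h''$ with address $c$ extends $h'$. The option $d(h'')$ selects a literal $\lambda\in C_c$, and it belongs to $\Ran(\sigma,h_u)$ for all $u$. By~\eqref{eq:options} and the maximality of $d(h_u)$, the literal $\lambda$ is not declared false by any $d(h_u)$. So $\lambda$ is true, and $\Psi$ is satisfied.

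Conversely, fix a satisfying assignment of $\Psi$. For each address $x$, choose the option of $\Opt^1_x$ that declares a false literal, and an option of $\Opt^2_x$ that selects a true literal. Extend them to models $\theta^1_x$ and $\theta^2_x$ of $\psi^1$ and $\psi^2$. When gadget $g$ is entered after $r$ aborts in total, Eve uses $\theta^g_{r\bmod N}$. That is, she picks in each clause a literal true in this model, and she repeats the model in the final loop.

Consider a play consistent with this strategy and with infinitely many aborts. Every address $x$ is used infinitely often, and each time Adam aborts to some $t_o$ with $o\in[x]$. So $I$ meets every set $[x]$, and the payoff $(L\setminus I,K)$ contains no option. Every other consistent play has as its payoff either $\{\kappa\}$ or a chosen option. By~\eqref{eq:options}, all the chosen options are therefore maximal in the range of the strategy, and so is $\{\kappa\}$. For a history ending in an abort vertex or in $\mathsf{quit}$, a witness is obtained by moving to $\mathsf{quit}$. For any other consistent history, a witness is obtained by never aborting again. Hence the strategy is credible.
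\end{proof}

\subsection{EXPSPACE-Hardness}

\begin{proposition}
\label{prop:expspace}
The SPE existence problem is \expspace-hard for two-player Pareto games whose objectives are given by DBWs with a bounded number of states.
\end{proposition}

We keep the notation of the previous subsection. Given a succinct formula $\Psi$, it is \expspace-hard to decide whether
\begin{equation}
\label{eq:qbf}
\exists X_0\,\forall X_1\,\exists X_2\cdots\forall X_{N-1}\ \Psi
\end{equation}
is true. Indeed, \expspace{} equals alternating exponential time~\cite{CKS81}, and an alternating machine may first choose exponentially many bits in strict alternation and then run deterministically. The Cook--Levin formula of the deterministic part is succinct, exactly as in the proof for satisfiability. Its tableau variables are placed at even indices after the chosen bits, with unused variables in between.

\subparagraph*{Reduction}
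Eve writes a sequence of \emph{blocks}, and Adam gives one bit $\beta$ between any two of them. A block encodes a counter $r\in\{0,\dots,N+n\}$, a register $c\in\{0,1\}^n$, and the characteristic vector of a set $S\subseteq K\cup\{\circ,\star\}$. The sequence is \emph{legal} if it obeys the following rules, where $\beta$ is the bit just before the block.
\begin{itemize}
\item The counter starts at $0$, increases by one per block until $N+n$, and then stays there.
\item If $N\le r<N+n$, the register is obtained from the previous one by dropping its first bit and appending $\beta$. In all other blocks except the first, it is unchanged.
\item If $r<N$, then $S=[rb]$ for some bit $b$, and $b=\beta$ if $r$ is odd. This declares the literal $rb$ false.
\item If $N\le r<N+n$, then $S=\{\circ\}$.
\item If $r=N+n$, then $S=[\lambda]\cup\{\star\}$ for some $\lambda\in C_c$. This selects $\lambda$.
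\end{itemize}
So the players first assign the variables in turn, then Adam spells a clause, and then Eve selects literals in it. In a legal sequence, the set of one block is strictly included in the set of another if and only if the former declares false the literal that the latter selects.

The rules are checked by two circuits of polynomial size. One reads the first block, and the other reads two consecutive blocks and the bit between them. We store the values of the gates as extra bits of the last block read, and express the two checks as CNF formulas $\psi_0$ and $\psi$. Let $s$ be the resulting length of a block.

\subparagraph*{Arena and Plays}
Eve owns vertices $w_1,\dots,w_s$, and $w_1$ is initial. From $w_k$, she moves through $(k,0)$ or $(k,1)$ to $w_{k+1}$. Adam owns $w_{s+1}$. He either moves to a sink $\mathsf{stop}$, or returns to $w_1$ through one of two vertices that encode his bit $\beta$.

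\subparagraph*{Objectives and Guards}
Let $\Last(k,b)$ be the set of plays that reach $\mathsf{stop}$ and whose last block has the bit $b$ at position $k$. A DBW with four states accepts it. Adam's objectives are the sets $\Last(k,1)$, for the positions $k$ that encode $S$. His payoff is thus the set $S$ of the last block if the play stops, and $\varnothing$ otherwise.

The guard of $(k,b)$ is $\Last(k,b)$. The guard of $w_1$ consists of one objective for each clause of $\psi_0$ and of $\psi$. For $\psi_0$, it states that the clause holds in the first block, which takes three states. For $\psi$, it states that the clause holds for every two consecutive blocks. A DBW checks this with a rejecting sink and two flags, which record whether the current and the next instance of the clause are already satisfied. The first flag is initially true and the second is false. At $w_{s+1}$, the automaton rejects if the first flag is false. Otherwise it copies the second flag into the first and clears the second.

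\subparagraph*{Correctness of the Reduction}
The guards force each block that Eve writes to enter the deviation history.

\begin{proof}[Proof of Proposition~\ref{prop:expspace}]
By Lemmas~\ref{lem:wrapper} and~\ref{lem:guards}, it suffices to show that~\eqref{eq:qbf} is true if and only if Eve has a credible strategy.

Let $\sigma$ be credible. Let $h$ be a consistent history ending in $w_1$, and let $z$ be the block that Eve writes next. A witness for $h$ contains $z$. It satisfies the guard of $w_1$, so the sequence of blocks up to $z$ is legal. It also satisfies the guards of all the bits of $z$, so it stops with a last block equal to $z$. Hence the set of $z$ is maximal in $\Ran(\sigma,h)$. Since Adam may stop after any later block, no later block has a set that strictly contains the set of $z$.

Thus every play consistent with $\sigma$ is legal and never selects a literal that it has declared false. Read a declaration $[rb]$ as the assignment $X_r=1-b$. Then $\sigma$ defines a strategy for the existential variables, while Adam's bits determine the universal ones. Once all variables are assigned, Adam can spell any clause, and Eve selects a true literal in it. So~\eqref{eq:qbf} is true.

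Conversely, suppose that~\eqref{eq:qbf} is true. Eve writes legal blocks with correct gate values, follows a winning strategy for the existential variables, and selects only true literals. Given a consistent history, consider the play in which Adam stops at the first opportunity, unless he has already stopped. This play is legal, and every vertex $(k,b)$ that it visits from the end of the history on lies in its last block. So it satisfies the guards. Every other consistent extension has as its payoff either $\varnothing$ or the set of a later block. No such set strictly contains the set of the current block, because selected literals are true. This play is therefore a witness, and the strategy is credible.
\end{proof}

Co-B\"uchi objectives are parity objectives, and DBWs are DPWs. Propositions~\ref{prop:membership}, \ref{prop:exptime}, \ref{prop:nexptime} and~\ref{prop:expspace} thus prove Theorem~\ref{thm:main}.

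\section{Conclusion}

We have determined the complexity of SPE existence when the players compare sets of satisfied objectives by inclusion. The three classes reflect three uses of the deviation history. With B\"uchi objectives, histories of polynomial size are enough. With co-B\"uchi and parity objectives, a history may have to contain exponentially many payoffs, but it can be guessed in at most $|V|$ steps. With automata, it may have to be built through exponentially many alternations.

Two questions remain open. We have not classified reachability and safety objectives, which are not prefix-independent but whose product arena has a simple layered structure. Moreover, our upper bound for B\"uchi objectives uses the inclusion order in Lemma~\ref{lem:positional}. It would be interesting to know for which other partial orders on B\"uchi objectives the problem stays in \exptime.

\appendix

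\section{Proof of Theorem~\ref{thm:contrast}}
\label{app:contrast}

As in Section~\ref{sec:membership}, we pass to the product arena if needed, so that all objectives are prefix-independent.

\subparagraph*{Nash Equilibria}
We use the classical characterization by punishment. For $i=\own(v)$, let $\Lambda_0(v)$ be the set of payoffs $p$ such that the coalition of the other players can force, from $v$, the payoff of $i$ to lie in $R_{\{p\}}$. A play is an NE outcome if and only if it respects $\Lambda_0$. Indeed, an NE provides such a coalition strategy after each prefix of its outcome. Conversely, the players follow the play, and answer the first deviation with the coalition strategy of the vertex where it occurs.

Let $T_o$ be the target of objective $o$. With B\"uchi objectives, player $i$ obtains a strict superset of $p$ exactly when
\[
\bigwedge_{o\in p}\Inf(T_o)\ \wedge\ \Inf\Bigl(\bigcup_{o\notin p}T_o\Bigr)
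\]
holds. With co-B\"uchi objectives, he fails to do so exactly when
\[
\bigwedge_{o'\notin p}\Inf\Bigl(T_{o'}\cup\bigcup_{o\in p}T_o\Bigr)
\]
holds. Both are generalized B\"uchi objectives, so $p\in\Lambda_0(v)$ can be tested in polynomial time. With parity objectives, the test is an Emerson--Lei game of polynomial size, which can be solved in polynomial space~\cite{HD05}.

Any play can be replaced by a lasso of polynomial length that visits no new vertex and visits the same vertices infinitely often. Guessing this lasso gives the \np{} and \pspace{} bounds. With DPW objectives, we compute $\Lambda_0$ by solving exponentially many Emerson--Lei games, each of exponential size and with polynomially many targets. We conclude with Lemma~\ref{lem:cost}.

\subparagraph*{Total Preorders}
Fix $\Lambda$ and $i$. Let $B_1,\dots,B_m$ be the equivalence classes of the preorder of player $i$, from worst to best, and let $S_k=B_1\cup\dots\cup B_k$. Every set $R_{\{p\}}$ is one of the $S_k$. We have $Z(S_0)=Z(\varnothing)=\varnothing$ and, for $k\ge1$,
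\[
Z(S_k)=\Phi\bigl(B_k,\,S_k,\,Z(S_{k-1})\bigr).
\]
The inclusion $\supseteq$ is Lemma~\ref{lem:recursion}(a). For $\subseteq$, repeat the proof of Lemma~\ref{lem:recursion}(b). If the current vertex is not in $Z(S_{k-1})$, then $\Ran(\sigma,h)$ meets $B_k$, so every witness for $h$ has its payoff in $B_k$.

All the sets $Z(R_{\{p\}})$ are thus obtained from at most $|P_i|$ evaluations of $\Phi$. By Lemma~\ref{lem:cost}, the requirement $\Lambda^*$ and the payoff profiles of the SPE outcomes can be computed in exponential time. \qed

\end{document}
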